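# The Price of Linearity in Mixed-feature Logistic Regression under Distribution Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust logistic regression is meant for settings that call for both an interpretable model and protection against distribution shifts. These goals can conflict: a logistic model that is exactly right for the training distribution need not be right for the shifted distributions. We ask how much worst-case log-loss is lost by using a logistic model instead of an arbitrary predictor, for the feature-weighted Wasserstein ambiguity set of Sun et al. (2025). For naive Bayes distributions with affine log-odds, we prove that the best logistic model at radius $\epsilon$ is at least as good as *every* measurable predictor at radius $2\epsilon$. Linearity therefore costs at most a factor of 2, for any number of features and any weights, and this constant is sharp. For equally weighted binary features with affine log-odds, the factor is at most 6 under weak dependence. Under arbitrary dependence within blocks of size $k$, its worst case is $k^{(1/2+o(1))k}$. We also transfer these guarantees to the model trained on a finite sample.

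## 1 INTRODUCTION

Decision makers in high-stakes domains often prefer logistic regression to more flexible predictors because its coefficients can be inspected. A common justification is that little accuracy is lost. For example, if categorical features are independent given the label, then the Bayes predictor is itself a logistic model.

This justification does not cover distribution shifts. A shift can create dependence among features, and a nonlinear predictor can check features against each other to detect corrupted values. Even a correctly specified logistic model might thus be much less robust than the best predictor.

Distributionally robust optimization (DRO) makes the comparison precise. Shafieezadeh-Abadeh et al. (2015) introduce Wasserstein robust logistic regression for numerical features. Selvi et al. (2022) and Belbasi et al. (2023) treat mixed features. Sun et al. (2025) give each feature its own transport cost and keep the labels fixed, in order to model conditional shift. These works compute the best *linear* score. We ask how far that score is from the best score of any form.

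Linear rules are known to be minimax in some other settings. These include moment-based ambiguity sets (Farnia and Tse, 2016), squared loss around a Gaussian distribution (Shafieezadeh-Abadeh et al., 2018), and norm-bounded attacks on Gaussian classes (Bhagoji et al., 2019). In contrast, linear classifiers fail under sparse attacks on Gaussian features (Delgosha et al., 2021).

Three works on robust testing are closest to ours. Huber (1965) shows that clipped likelihood ratios are minimax when each observation is contaminated separately. Goldenshluger et al. (2015) treat products of discrete, Gaussian, and Poisson observations, and give an affine test with error at most $2\sqrt{\alpha(1-\alpha)}$ whenever some test has error at most $\alpha\le1/2$. In both models the coordinates stay independent after the perturbation, whereas a Wasserstein ball allows coordinated changes. Gao et al. (2018) optimize over all detectors for Wasserstein balls around empirical distributions, but do not compare the result with linear scores. We know of no earlier constant-factor comparison for mixed features. Our contributions are as follows.

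- For independent features, we show that the price of linearity is exactly 2 in the worst case. A naive Bayes model with clipped coefficients achieves the bound. Additivity of the metric matters: for the concave Hamming metrics allowed by Belbasi et al. (2023), the price is unbounded.
- For dependent binary features with equal weights, we prove a dimension-free bound of 6 under weak dependence. We also determine the worst-case price under arbitrary dependence within blocks, up to lower-order terms in the exponent.
- On the statistical side, we show that the estimator of Sun et al. (2025) inherits these guarantees, up to an error of order $\sqrt{\log N/N}$ from $N$ samples.

**Notation.** Let $\phi(t)=\log(1+e^{-t})$ and $\sigma(t)=1/(1+e^{-t})$, and let $H$ be the binary entropy in nats. Projection onto an interval $I$ is written $\operatorname{clip}_I$. We use repeatedly that $\phi(-t)=\phi(t)+t$ and that, for $p\in[0,1]$,
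$$H(p)=\inf_t\{(1-p)\phi(t)+p\phi(-t)\}=\inf_t\{\phi(t)+pt\}.\tag{1}$$
The infimum is attained when $\sigma(-t)=p$.

## 2 DISTRIBUTIONALLY ROBUST OPTIMIZATION FORMULATION

### 2.1 Ambiguity Set and Price of Linearity

A feature vector $u=(x,z)\in\mathcal U=\mathbb R^n\times\mathcal C$ has $n$ numerical features and $m$ categorical features. The latter are one-hot encoded in $c$ columns. For positive weights $\gamma_j$ and $\delta_\ell$, the metric of Sun et al. (2025) is
$$d(u,u')=\sum_{j=1}^n\gamma_j|x_j-x_j'|+\sum_{\ell=1}^m\delta_\ell\,\mathbb 1[z_\ell\ne z_\ell'].$$
Lipschitz constants, written $\operatorname{Lip}$, refer to $d$.

The training distribution $\mathbb P$ of $(u,y)\in\mathcal U\times\{\pm1\}$ has class probabilities $\pi_\pm>0$ and class-conditional distributions $\mathbb P_\pm$. The Wasserstein distance $W(\mathbb Q,\mathbb P)$ is the infimum of $\mathbb E\,d(u,u')$ over couplings that preserve the label.

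A *score* is a measurable function $g:\mathcal U\to\mathbb R$, interpreted as log-odds. Its risk and robust risk are
$$R_{\mathbb Q}(g)=\mathbb E_{\mathbb Q}\,\phi(yg(u)),\qquad F_\epsilon(g)=\sup_{W(\mathbb Q,\mathbb P)\le\epsilon}R_{\mathbb Q}(g).$$
Logistic regression corresponds to affine scores $f(u)=\beta_0+\beta_{\rm x}^\top x+\beta_{\rm z}^\top z$.

**Definition 1 (Price of Linearity).** Let
$$V_{\rm lin}(\epsilon)=\inf_{f\text{ affine}}F_\epsilon(f),\qquad V_{\rm all}(\epsilon)=\inf_{g\text{ measurable}}F_\epsilon(g).$$
The price of linearity at radius $\epsilon>0$ is $V_{\rm lin}(\epsilon)/V_{\rm all}(\epsilon)$.

Clearly $0\le V_{\rm all}\le V_{\rm lin}\le\log2$. We center the ball at the population distribution so that unrestricted scores gain nothing by memorizing a sample. Section 5 returns to the empirical distribution.

### 2.2 Reduction to a Coupling Condition

We compare the two values without computing $V_{\rm all}$, by means of the following certificate.

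**Definition 2 (Certified Score).** For $\lambda>0$, a score $f$ is *$\lambda$-certified* if there is a finite measure $\Pi$ on pairs $(u,u')$, with marginals $e^{-f/2}\mathbb P_+$ and $e^{f/2}\mathbb P_-$, such that
$$f(u)-f(u')\ge2\lambda\,d(u,u')\qquad\Pi\text{-almost everywhere}.\tag{2}$$

The definition applies to any block of features, with its own marginals and its own part of the metric. We say that a block *has constant $K$* if, for every $\lambda>0$, it admits an affine $\lambda$-certified score with Lipschitz constant at most $K\lambda$.

**Theorem 1 (Comparison with All Predictors).** *Suppose that the features split into blocks that are independent given the label, and that each block has constant $K\ge1$. Then, for every $\epsilon>0$,*
$$V_{\rm lin}(\epsilon)\le\inf_{f\text{ affine}}\{R_{\mathbb P}(f)+\epsilon\operatorname{Lip}(f)\}\le V_{\rm all}(K\epsilon)\le K\,V_{\rm all}(\epsilon).\tag{3}$$

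The proof is given in Appendix A.1. The measure $\Pi$ decomposes $\mathbb P$ into pieces, each consisting of one positive and one negative point. Exchanging mass within each piece produces a shift under which every predictor has a large loss.

Exponential tilts of equal mass, and their compatibility with products, are used by Goldenshluger et al. (2015). Mass exchange between pairs of points appears in Gao et al. (2018). The additional step here is inequality (5) below. It compares log-losses on each piece, and so avoids the square root that arises when risks are compared through an exponential bound.

## 3 INDEPENDENT FEATURES

### 3.1 Clipped Naive Bayes

**Theorem 2 (Factor Two).** *Each of the following blocks has constant 2, for arbitrary weights:*

*(a) one categorical feature, with arbitrary class-conditional distributions;*

*(b) one numerical feature whose log-likelihood ratio is affine;*

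*(c) a vector of numerical features that is Gaussian in each class, with a common covariance matrix.*

*If $\mathbb P$ consists of conditionally independent blocks of these types, then*
$$V_{\rm lin}(\epsilon)\le V_{\rm all}(2\epsilon)\le2V_{\rm all}(\epsilon).$$
*The same bounds hold for arbitrary conditionally independent, compactly supported blocks if affine scores are replaced by sums of one function per block.*

The proof is given in Appendix A.2. Case (b) includes Poisson and exponential features. Only the center $\mathbb P$ is assumed to have independent features, and the shifted distributions are unrestricted.

The scores are explicit. A numerical feature of type (b) keeps its Bayes coefficient, clipped to $[-2\lambda\gamma_j,2\lambda\gamma_j]$. A categorical feature contributes
$$f_\ell(z_\ell)=\operatorname{clip}_{[a_\ell-\lambda\delta_\ell,\;a_\ell+\lambda\delta_\ell]}\left(\log\frac{\mathbb P_+(z_\ell)}{\mathbb P_-(z_\ell)}\right),\tag{4}$$
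where $a_\ell$ solves a scalar equation. This is the clipping of Huber (1965), with a window proportional to the feature's weight. The single parameter $\lambda$ is shared by all features.

Sun et al. (2025) set $\epsilon=-\log\theta$ for a robustness level $\theta$. In these terms, the best logistic model at level $\theta$ does at least as well as any predictor at level $\theta^2$.

### 3.2 Sharpness

**Theorem 3 (Optimality of the Constant).** *Let the classes be balanced, and let $z\in\{\pm1\}^m$ have conditionally independent coordinates with unit weights and $\mathbb E[z_\ell\mid y]=\eta y$, where $\eta=m^{-1/3}$.*

*(a) Fix $q\in(0,1/4)$ and $K\in[1,2]$, and put $\epsilon_m=qm\eta$. Then*
$$\liminf_{m\to\infty}V_{\rm lin}(\epsilon_m)\ge H(2q),\qquad\limsup_{m\to\infty}V_{\rm all}(K\epsilon_m)\le H(Kq).$$

*(b) Replace $d$ by $d^{1/r}$ for a fixed $r>1$, and put $\epsilon_m=\eta m^{1/r}$. Then $V_{\rm lin}(\epsilon_m)\to\log2$ and $V_{\rm all}(\epsilon_m)\to0$.*

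The proof is given in Appendix A.3. We have $H(Kq)<H(2q)$ for $K<2$, and $H(2q)/H(q)\to2$ as $q\to0$. Thus neither the radius factor nor the loss factor in Theorem 2 can be lowered.

## 4 DEPENDENT FEATURES

A *binary logistic block* consists of $k$ binary features with a common weight, whose class-conditional mass functions $p_\pm$ are positive and have an affine log-ratio. Logistic regression is correctly specified on such a block, but the features may be dependent.

### 4.1 Weak Dependence

For a function $\psi$ on $\{0,1\}^k$, let $\partial_j\psi$ be its value at $z_j=1$ minus its value at $z_j=0$. Define the interaction strengths
$$J_{j\ell}=\max_z|\partial_j\partial_\ell\log p_-(z)|\quad(j\ne\ell),\qquad J_{jj}=0.$$
Using $p_+$ gives the same values.

**Theorem 4 (Weak Dependence).** *Consider a binary logistic block of any size. Suppose that, for some $b\in(0,1/2]$, all conditional probabilities $p_\pm(z_j=1\mid z_{-j})$ lie in $[b,1-b]$, and that $\sum_\ell J_{j\ell}\le b^2$ for every $j$. Then the block has constant 6.*

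The proof is given in Appendix A.4. The theorem covers Ising models on arbitrary graphs that have bounded fields and sufficiently small couplings shared by the two classes. We do not claim that 6 is optimal.

### 4.2 Arbitrary Dependence

**Theorem 5 (Dependent Blocks).**

*(a) Every binary logistic block of size $k$ has constant $2k(k+1)^{(k+3)/2}$.*

*(b) There are a binary logistic block of size $k$ and a radius for which the price of linearity is at least $k^{k/2}2^{-O(k)}$.*

*(c) If weights may differ within a block, the price is unbounded. This holds already for conditionally independent blocks of size three that satisfy all other hypotheses of Theorem 4.*

The proof is given in Appendix A.5. By Theorem 1, the worst-case price for conditionally independent binary logistic blocks of size at most $k$ is $k^{(1/2+o(1))k}$, however many blocks there are. Correct specification alone therefore gives a very weak guarantee. Part (c) shows that unequal weights, which are harmless across independent features, can make linearity arbitrarily costly when features interact.

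## 5 FINITE-SAMPLE GUARANTEE

Call a pair $(f,\lambda)$ *feasible* if $f$ is affine, $\lambda\ge0$, and $|\beta_{{\rm x}j}|\le\lambda\gamma_j$ for all $j$. Define
$$\psi_{f,\lambda}(x,z,y)=\max_{z'\in\mathcal C}\big\{\phi(yf(x,z'))-\lambda d((x,z),(x,z'))\big\},\qquad G_{\mathbb P}(f,\lambda)=\lambda\epsilon+\mathbb E_{\mathbb P}\psi_{f,\lambda}.$$
The convex and graph-based formulations of Sun et al. (2025, Theorems 1 and 2) minimize $G_{\widehat{\mathbb P}_N}$ over feasible pairs. Here $\widehat{\mathbb P}_N$ is the empirical distribution of $N$ samples, which we take to be independent draws from $\mathbb P$.

**Theorem 6 (Trained Model).** *Assume the hypotheses of Theorem 1, and suppose that the features lie in a compact set $\mathcal U_0=\mathcal X_0\times\mathcal C$ of diameter $\Delta>0$. Let $\pi_{\min}=\min\{\pi_+,\pi_-\}$, $B=\max\{2/\pi_{\min},\Delta/\epsilon\}$, and $\zeta\in(0,1)$. With probability at least $1-\zeta-2e^{-N\pi_{\min}/8}$, every minimizer $(\hat f,\hat\lambda)$ of $G_{\widehat{\mathbb P}_N}$ satisfies*
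$$F_\epsilon(\hat f)\le V_{\rm all}(K\epsilon)+7B\sqrt{\frac{(n+c+2)\log(5N)+\log(2/\zeta)}{N}}.$$

The proof is given in Appendix A.6. The estimator needs no knowledge of the blocks. All our guarantees concern log-loss, and we leave the corresponding questions for AUC and calibration error open.

## References

N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79, 1997.

R. Belbasi, A. Selvi, and W. Wiesemann. It's all in the mix: Wasserstein classification and regression with mixed features. arXiv:2312.12230, 2023.

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

P. Delgosha, H. Hassani, and R. Pedarsani. Robust classification under $\ell_0$ attack for the Gaussian mixture model. arXiv:2104.02189, 2021.

F. Farnia and D. Tse. A minimax approach to supervised learning. *NeurIPS*, 2016.

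H. Föllmer. A covariance estimate for Gibbs measures. *Journal of Functional Analysis*, 46, 1982.

R. Gao, L. Xie, Y. Xie, and H. Xu. Robust hypothesis testing using Wasserstein uncertainty sets. *NeurIPS*, 2018.

A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9, 2015.

J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7, 1994.

P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36, 1965.

R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

A. Selvi, M. R. Belbasi, M. B. Haugh, and W. Wiesemann. Wasserstein logistic regression with mixed features. *NeurIPS*, 2022.

S. Shafieezadeh-Abadeh, P. Mohajerin Esfahani, and D. Kuhn. Distributionally robust logistic regression. *NeurIPS*, 2015.

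S. Shafieezadeh-Abadeh, V. A. Nguyen, D. Kuhn, and P. Mohajerin Esfahani. Wasserstein distributionally robust Kalman filtering. *NeurIPS*, 2018.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

Q. Sun, N. Justin, A. Gómez, and P. Vayanos. Mixed-feature logistic regression robust to distribution shifts. *AISTATS*, 2025. arXiv:2503.12012.

# Supplementary Materials

## A PROOFS

### A.1 Proof of Theorem 1

We first turn a certificate into a shift.

**Lemma 1.** *Let $f$ be $\lambda$-certified, and put $\bar f=f+\log(\pi_+/\pi_-)$. Then there is $w\in[0,\infty)$ with $V_{\rm all}(w)\ge R_{\mathbb P}(\bar f)+\lambda w$.*

**Proof of Lemma 1.** The measure $\bar\Pi=\sqrt{\pi_+\pi_-}\,\Pi$ has marginals $\pi_+e^{-\bar f/2}\mathbb P_+$ and $\pi_-e^{\bar f/2}\mathbb P_-$. To a pair $(u,u')$ associate a piece with mass $A=e^{\bar f(u)/2}$ at $(u,+1)$ and mass $B=e^{-\bar f(u')/2}$ at $(u',-1)$. Integrating the pieces against $\bar\Pi$ gives $\mathbb P$.

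For a fixed piece, put
$$h=\frac{\bar f(u)-\bar f(u')}2,\qquad t=\frac{\bar f(u)+\bar f(u')}2,\qquad s=\max\{h,|t|\}.$$
Then $h\ge\lambda d(u,u')\ge0$ and $A/(A+B)=\sigma(t)$. The loss of $\bar f$ on the piece is $A+B$ times the left side of the inequality
$$\sigma(t)\phi(h+t)+\sigma(-t)\phi(h-t)\le\phi(s)+(s-h)\sigma(-s).\tag{5}$$

To prove (5), assume by symmetry that $t\ge0$. If $h\ge t$, then $s=h$, and concavity of the logarithm bounds the left side by
$$\log\big(1+e^{-h}[\sigma(t)e^{-t}+\sigma(-t)e^t]\big)=\phi(h).$$
If $0\le h\le t$, then $s=t$. On this interval the left side is convex in $h$ and the right side is affine. They agree at $h=0$, and we have just proved the inequality at $h=t$. This proves (5).

We now rearrange the piece. Since $|t|\le s$, there is $\omega\in[0,1]$ with $\sigma(t)=\omega\sigma(s)+(1-\omega)\sigma(-s)$; take $\omega=1$ if $s=0$. Place mass $\omega(A+B)$ at $u$, with a fraction $\sigma(s)$ labeled positive. Place the remaining mass at $u'$, with a fraction $\sigma(-s)$ labeled positive.

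The mass of each label is unchanged. The mass that moves is the negative mass now at $u$ and the positive mass now at $u'$. It totals $(A+B)\sigma(-s)$, so the cost is $(A+B)\sigma(-s)d(u,u')$.

By (1), the loss of any score on the rearranged piece is at least
$$(A+B)H(\sigma(-s))=(A+B)[\phi(s)+(s-h)\sigma(-s)]+(A+B)\sigma(-s)h.$$
By (5), the first term is at least the loss of $\bar f$ on the original piece. The second is at least $\lambda$ times the cost.

Integrating against $\bar\Pi$ gives a distribution $\mathbb Q$ and a total cost $w\ge W(\mathbb Q,\mathbb P)$ such that $R_{\mathbb Q}(g)\ge R_{\mathbb P}(\bar f)+\lambda w$ for every $g$. Taking $g=0$ shows that $w<\infty$. ∎

**Proof of Theorem 1.** The first inequality in (3) holds because $\phi$ is 1-Lipschitz. Mixing distributions shows that $F_\epsilon(g)$ is concave in $\epsilon$. Hence $V_{\rm all}$ is concave, as well as nonnegative and nondecreasing. This gives the last inequality.

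For the middle inequality, let $\lambda_0\ge0$ be a supergradient of $V_{\rm all}$ at $K\epsilon$, and take $\lambda>\lambda_0$. Choose an affine, $\lambda$-certified, $K\lambda$-Lipschitz score for each block, and let $f$ be their sum.

By conditional independence, the product of the blocks' measures has marginals $e^{-f/2}\mathbb P_+$ and $e^{f/2}\mathbb P_-$. Since $d$ is a sum over blocks, this product satisfies (2), and $\operatorname{Lip}(f)\le K\lambda$. Lemma 1 then gives
$$R_{\mathbb P}(\bar f)+\epsilon\operatorname{Lip}(\bar f)\le V_{\rm all}(w)-\lambda_0w+K\lambda\epsilon\le V_{\rm all}(K\epsilon)+K\epsilon(\lambda-\lambda_0).$$
Let $\lambda\downarrow\lambda_0$. ∎

### A.2 Proof of Theorem 2

Fix $\lambda>0$. For the block under consideration, write $\nu_+=e^{-f/2}\mathbb P_+$ and $\nu_-=e^{f/2}\mathbb P_-$.

**(a)** Define $f$ by (4), with center $a$ and weight $\delta$. The log-ratio may be infinite, and we set it to zero when both probabilities vanish. The function $f$ is affine in the one-hot encoding and is $2\lambda$-Lipschitz.

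The mass of $\nu_+$ minus that of $\nu_-$ is continuous in $a$ and tends to $\mp\infty$ as $a\to\pm\infty$. Choose $a$ so that the masses agree. Where $\nu_+>\nu_-$, the log-ratio exceeds $f$, so $f=a+\lambda\delta$. Where $\nu_+<\nu_-$, we similarly have $f=a-\lambda\delta$. Put the common mass $\min\{\nu_+,\nu_-\}$ on the diagonal, and couple the remainders arbitrarily. Then (2) holds.

**(b)** Let $\mathbb P_+=e^{\alpha x+\alpha_0}\mathbb P_-$, and let the weight be $\gamma$. By reflection, assume $\alpha\ge0$. Take $f(x)=\beta x+\beta_0$ with $\beta=\min\{\alpha,2\lambda\gamma\}$. Then
$$\nu_+\propto e^{(\alpha-\beta/2)x}\mathbb P_-,\qquad\nu_-\propto e^{\beta x/2}\mathbb P_-.$$
Both measures are finite because both exponents lie in $[0,\alpha]$. Choose $\beta_0$ to equalize their masses.

If $\beta=\alpha$, the measures coincide and the diagonal coupling works. Otherwise $d\nu_+/d\nu_-$ is increasing, so the quantile coupling has $x\ge x'$. Then $f(x)-f(x')=2\lambda\gamma|x-x'|$.

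**(c)** Let $\mathbb P_\pm=\mathcal N(\mu_\pm,\Sigma)$. Let $\beta$ maximize $\beta^\top(\mu_+-\mu_-)-\frac12\beta^\top\Sigma\beta$ over the box $|\beta_j|\le2\lambda\gamma_j$. With $v=\mu_+-\mu_--\Sigma\beta$, first-order optimality gives
$$\beta^\top v=2\lambda\sum_j\gamma_j|v_j|.$$
Take $f(x)=\beta^\top x+\beta_0$, with $\beta_0$ equalizing the masses. Since $\nu_\pm\propto\mathcal N(\mu_\pm\mp\Sigma\beta/2,\Sigma)$, the coupling $x=x'+v$ satisfies (2).

**General blocks.** Minimize $\mathbb E_{\mathbb P_+}e^{-f/2}+\mathbb E_{\mathbb P_-}e^{f/2}$ over the $2\lambda$-Lipschitz functions on the compact support. Sublevel sets are uniformly bounded, so a minimizer $f$ exists by the Arzelà–Ascoli theorem. First-order optimality gives
$$\int(g-f)\,d(\nu_+-\nu_-)\le0\qquad\text{for every }2\lambda\text{-Lipschitz }g.$$
Taking $g=f\pm1$ shows that the masses agree. By Kantorovich–Rubinstein duality, an optimal coupling $\Pi$ of $\nu_+$ and $\nu_-$ satisfies $\int[f(u)-f(u')]\,d\Pi=2\lambda\int d(u,u')\,d\Pi$. As $f$ is $2\lambda$-Lipschitz, (2) holds with equality. Extend $f$ to the whole block space with the same Lipschitz constant. The proof of Theorem 1 now applies to the sum of these scores. ∎

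### A.3 Proof of Theorem 3

**A nonlinear score.** Let $S=\operatorname{clip}_{[-1,1]}\big(\sum_\ell z_\ell/(m\eta)\big)$ and $D=(1-yS)/2\in[0,1]$. Since $m\eta^2\to\infty$, Chebyshev's inequality gives $\mathbb E_{\mathbb P}D\to0$. Changing $k$ features changes $D$ by at most $\min\{1,k/(m\eta)\}$. For $T>0$, convexity gives
$$\phi(yTS)\le(1-D)\phi(T)+D\phi(-T)=\phi(T)+TD.\tag{6}$$

**A shift against affine scores.** Let $\mathbb Q$ replace $z$ by $(-y,\dots,-y)$ with probability $\alpha$, independently of $(z,y)$. For an affine $f$, let $\Lambda$ be the sum of its slopes. The mean of $yf(z)$ is $\eta\Lambda$ on the unchanged part and $-\Lambda$ on the replaced part. Put $p=\alpha/((1-\alpha)\eta)$. If $p\le1$, then Jensen's inequality, (1), and $\phi(-\Lambda)\ge\Lambda$ give
$$R_{\mathbb Q}(f)\ge(1-\alpha)\phi(\eta\Lambda)+\alpha\phi(-\Lambda)\ge(1-\alpha)H(p).\tag{7}$$

**(a)** Take $\alpha=2q\eta/(1+\eta)$. The shift costs $\alpha m(1+\eta)/2=\epsilon_m$, and $p\to2q$. Thus (7) gives the first claim. By (6),
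$$F_{K\epsilon_m}(TS)\le\phi(T)+TKq+o(1).$$
Choosing $T$ with $\sigma(-T)=Kq$ gives the second claim.

**(b)** Take $\alpha=\eta/(2+\eta)$, so that $p=1/2$. The shift costs at most $\alpha m^{1/r}\le\epsilon_m$, and (7) gives $V_{\rm lin}(\epsilon_m)\to\log2$. Since $\min\{1,t\}\le t^{1/r}$, the function $D$ is $(m\eta)^{-1/r}$-Lipschitz in the new metric. By (6),
$$F_{\epsilon_m}(TS)\le\phi(T)+T\big(\mathbb E_{\mathbb P}D+\eta^{1-1/r}\big)\longrightarrow\phi(T).$$
Finally, let $T\to\infty$. ∎

### A.4 Proof of Theorem 4

The following covariance bound is a variant of the estimate of Föllmer (1982), obtained by Dobrushin's contraction argument.

**Lemma 2.** *Let $\mu$ be a positive distribution on $\{0,1\}^k$. Put $m_j=\mu(z_j=1\mid z_{-j})$ and $c_j=m_j(1-m_j)$. Suppose that $|\partial_\ell m_j|\le A_{\ell j}$, where $A$ is symmetric, has zero diagonal, and has row sums less than one. Let $D=\sum_{r\ge1}A^r$. For every function $g$ and vector $v\ge0$,*
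$$\operatorname{Cov}(g,v^\top z)\ge\sum_\ell\Big(v_\ell\,\mathbb E[c_\ell\partial_\ell g]-I_\ell(Dv)_\ell\Big),\qquad I_\ell:=\mathbb E\big[c_\ell|\partial_\ell g|\big].\tag{8}$$

**Proof of Lemma 2.** Let $E_j$ denote conditional expectation given $z_{-j}$. For every function $\psi$,
$$\operatorname{Cov}(g,\psi-E_j\psi)=\mathbb E[c_j\,\partial_jg\,\partial_j\psi].\tag{9}$$
Define the vector $\operatorname{osc}(\psi)$ by $\operatorname{osc}(\psi)_\ell=\max|\partial_\ell\psi|$. Then $\operatorname{osc}(E_j\psi)_j=0$, and for $\ell\ne j$,
$$\operatorname{osc}(E_j\psi)_\ell\le\operatorname{osc}(\psi)_\ell+A_{\ell j}\operatorname{osc}(\psi)_j.$$
For $M=k^{-1}\sum_jE_j$, it follows that $\operatorname{osc}(M\psi)\le C\operatorname{osc}(\psi)$, where $C=(1-1/k)\mathrm{Id}+A/k$. In particular, $\operatorname{osc}(M^r\psi)\to0$. Telescoping and using (9), we get
$$|\operatorname{Cov}(g,\psi)|\le\frac1k\sum_{r\ge0}I^\top C^r\operatorname{osc}(\psi)=I^\top(\mathrm{Id}-A)^{-1}\operatorname{osc}(\psi).$$
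For $\psi=\sum_jv_jm_j$ we have $\operatorname{osc}(\psi)\le Av$, so $|\operatorname{Cov}(g,\psi)|\le I^\top Dv$. Finally, (9) gives $\operatorname{Cov}(g,z_j-m_j)=\mathbb E[c_j\partial_jg]$. Combining these two facts proves (8). ∎

**Proof of Theorem 4.** Let $\delta$ be the common weight, fix $\lambda>0$, and put $\tau=2\lambda\delta$. Let $\beta^*$ be the slope vector of $\log(p_+/p_-)$. After relabeling values, we may assume that $\beta^*\ge0$. Put $A=J/4$ and $D=\sum_{r\ge1}A^r$. The row and column sums of $D$ are at most $\vartheta=b^2/(4-b^2)$.

*Step 1: the coefficients.* By Brouwer's theorem, there is $v\in\prod_\ell[0,\beta_\ell^*]$ such that
$$v_\ell=\max\big\{\beta_\ell^*-3\tau,\ \min\{\beta_\ell^*,2(Dv)_\ell\}\big\}\qquad\text{for all }\ell.$$
Let $\beta=\beta^*-v\in[0,3\tau]^k$ and $T=\{\ell:\beta_\ell=3\tau\}$. The fixed-point equation implies
$$v_\ell\le2(Dv)_\ell\ \text{ if }\ell\notin T,\qquad v_\ell\ge2(Dv)_\ell\ \text{ if }\beta_\ell>0.\tag{10}$$
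Summing the first inequality gives
$$\sum_{\ell\in T}v_\ell\ge(1-2\vartheta)\|v\|_1.\tag{11}$$
Take $f(z)=\beta^\top z+\beta_0$, with $\beta_0$ equalizing the masses of the two tilted measures. This score is $6\lambda$-Lipschitz.

*Step 2: reduction to a covariance.* For $s\in[0,1]$, let $\mu_s$ be the distribution proportional to $p_-(z)\exp((\beta/2+sv)^\top z)$. Then $\mu_0\propto e^{f/2}p_-$ and $\mu_1\propto e^{-f/2}p_+$. If $T$ is empty, then $v=0$ by (11), and the diagonal coupling works. Assume from now on that $T$ is nonempty.

Define a partial order by
$$z\succeq z'\iff\beta^\top(z-z')\ge\tau\|z-z'\|_1.$$
Condition (2) asks for a coupling of $\mu_1$ and $\mu_0$ with $z\succeq z'$. By Strassen's theorem (1965), such a coupling exists if $\mathbb E_{\mu_1}g\ge\mathbb E_{\mu_0}g$ for every $g$ that is nondecreasing in this order. Differentiating in $s$, we see that it suffices to prove $\operatorname{Cov}_{\mu_s}(g,v^\top z)\ge0$ for all such $g$ and all $s$.

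*Step 3: the covariance is nonnegative.* Fix $\mu=\mu_s$. Since $0\le\beta/2+sv\le\beta^*$, each conditional probability $m_j$ lies between its values under $p_-$ and $p_+$. Hence $m_j\in[b,1-b]$ and $c_j\in[b/2,1/4]$. Also $|\partial_\ell m_j|\le J_{j\ell}/4$, because $\sigma'\le1/4$. Thus Lemma 2 applies. Let $j\in T$ minimize $I_j$ over $T$, and consider each term of (8).

If $\beta_\ell\ge\tau$, then $\partial_\ell g\ge0$. By (10), the term is at least $I_\ell v_\ell/2\ge0$.

If $\beta_\ell<\tau$, then raising $z_j$ is an upward move even when $z_\ell$ changes at the same time. On each square spanned by coordinates $j$ and $\ell$, both values of $g$ with $z_j=1$ are therefore at least both values with $z_j=0$. Writing $z^\ell$ for $z$ with coordinate $\ell$ flipped, we obtain
$$|\partial_\ell g(z)|\le\partial_jg(z)+\partial_jg(z^\ell).$$
Since $\mu(z)+\mu(z^\ell)\le\mu(z)/b$, this gives $\mathbb E|\partial_\ell g|\le\mathbb E[\partial_jg]/b$, and so $I_\ell\le I_j/(2b^2)$. By (10), the term is at least $-3I_j(Dv)_\ell/(2b^2)$.

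Summing the terms and using (11), we conclude that
$$\operatorname{Cov}_\mu(g,v^\top z)\ge\frac{I_j\|v\|_1}2\left(1-2\vartheta-\frac{3\vartheta}{b^2}\right)=\frac{I_j\|v\|_1}2\cdot\frac{1-3b^2}{4-b^2}\ge0.\qquad∎$$

### A.5 Proof of Theorem 5

Throughout this proof, binary features take values in $\{\pm1\}$.

**(a)** View the affine functions as a subspace of $\mathbb R^{2^k}$ of dimension $k+1$. An *elementary vector* of a subspace is a nonzero vector of minimal support. Every vector in an $r$-dimensional subspace is a sum of at most $r$ elementary vectors, each of whose nonzero entries has the sign of the corresponding entry of the sum (Rockafellar, 1969).

In our subspace, an elementary vector vanishes at $k$ affinely independent points of the cube. Otherwise its support could be reduced. It is therefore proportional to the determinant with rows $(1,z^{(1)}),\dots,(1,z^{(k)}),(1,z)$, viewed as a function of $z$. This determinant is an integer. By Hadamard's inequality, the nonzero entries of an elementary vector thus differ in absolute value by a factor of at most $\Gamma=(k+1)^{(k+1)/2}$.

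Let $f^*=\log(p_+/p_-)$ and $w=\lambda\delta k$, where $\delta$ is the common weight. For $a\in\mathbb R$, let $\mathcal S_a$ be the set of affine $f$ such that, for every $z$:

- $|f(z)-a|\le(k+1)\Gamma w$;
- $f(z)$ lies between $\operatorname{clip}_{[a-w,a+w]}(f^*(z))$ and $f^*(z)$.

These sets are convex and compact, and they have a closed graph in $a$.

To see that $\mathcal S_a$ is nonempty, decompose $f^*-a=\sum_ie_i$ as above. Let $\rho_i$ be the smallest nonzero absolute entry of $e_i$, and put
$$f=a+\sum_i\min\{1,w/\rho_i\}\,e_i.$$
Each summand is bounded by $\Gamma w$, which gives the first condition. At each $z$ the summands have a common sign, so $f(z)$ lies between $a$ and $f^*(z)$. If a summand that was scaled down is nonzero at $z$, then $|f(z)-a|\ge w$. Otherwise $f(z)=f^*(z)$. This gives the second condition.

Next we equalize the masses. Their difference is
$$\Phi(f)=\sum_zp_-(z)e^{f(z)/2}\big(e^{f^*(z)-f(z)}-1\big).$$
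It is nonpositive on $\mathcal S_a$ for large $a$, and nonnegative on $\mathcal S_a$ for very negative $a$. The sets $\{a:\max_{\mathcal S_a}\Phi\ge0\}$ and $\{a:\min_{\mathcal S_a}\Phi\le0\}$ are closed and nonempty, and they cover $\mathbb R$. Hence they intersect. By convexity, some $\mathcal S_a$ contains an $f$ with $\Phi(f)=0$.

Couple the tilted measures as in Appendix A.2(a). Off the diagonal, mass goes from points with $f<f^*$, where $f\ge a+w$, to points with $f>f^*$, where $f\le a-w$. Thus $f(z)-f(z')\ge2w\ge2\lambda d(z,z')$. Finally,
$$\operatorname{Lip}(f)\le2(k+1)\Gamma w/\delta=2k(k+1)^{(k+3)/2}\lambda.$$

**(b)** We use the following result of Alon and Vu (1997), which extends Håstad (1994). There is a nonconstant threshold function $T:\{\pm1\}^k\to\{\pm1\}$ such that every affine function with integer coefficients and sign $T$ has a coefficient of absolute value at least $\Lambda_k=k^{k/2}2^{-O(k)}$. We may assume $\Lambda_k\ge1$.

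Suppose that $f$ is affine and $Tf\ge s>0$ everywhere. Rounding the coefficients of $(k+1)f/s$ to the nearest integers preserves its sign on the cube. Hence
$$\max_z|f(z)|\ge\frac{s\Lambda_k}{2(k+1)}.\tag{12}$$

Use unit weights, and let $\epsilon\to0$ with $k$ fixed. Let $z$ be uniform and $\mathbb P(y\mid z)=\sigma(yf_0(z))$. Here $f_0$ is affine with sign $T$, scaled so that $\mathbb P(y\ne T(z)\mid z)\le\epsilon$ for all $z$. This is a binary logistic block. Every $\mathbb Q$ in the ball has $\mathbb Q(y\ne T(z))\le2\epsilon$. Using a multiple of $T$ as the score gives
$$V_{\rm all}(\epsilon)\le H(2\epsilon)=(2+o(1))\,\epsilon\log(1/\epsilon).$$

Now let $f$ be affine with $F_\epsilon(f)\le\epsilon\log^2(1/\epsilon)$. Each point $(z,T(z))$ has mass at least $2^{-k-1}$, so $Tf\ge(1-o(1))\log(1/\epsilon)$ everywhere. Let $z^*$ maximize $|f|$. Move mass $\epsilon/k$ with label $-T(z^*)$ to $z^*$, at a cost of at most $\epsilon$. By (12),
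$$F_\epsilon(f)\ge\frac\epsilon k|f(z^*)|\ge(1-o(1))\frac{\Lambda_k}{2k(k+1)}\,\epsilon\log(1/\epsilon).$$
For small $\epsilon$, the final bound also holds when $F_\epsilon(f)>\epsilon\log^2(1/\epsilon)$. The price is therefore at least $\Lambda_k/(4k(k+1))-o(1)$.

**(c)** Take balanced classes and $r$ conditionally independent copies of the block
$$p_y(z_1,z_2,z_3)=\tfrac18(1+\rho yz_1)(1+\rho z_1z_2z_3),$$
with weights $(1/r,r,r)$. The log-likelihood ratio depends only on $z_1$, so it is affine. As $\rho\to0$, the interactions tend to zero and the conditional probabilities tend to $1/2$. Fix $\rho>0$ small enough for the bounds in Theorem 4, and let $\epsilon=1$. Direct calculation gives
$$\mathbb E[z_2\mid y]=\mathbb E[z_3\mid y]=0,\qquad\mathbb E[z_2z_3\mid y]=\rho^2y.$$

Setting $z_1=1$ in every block costs at most 1 and makes $\mathbb E[yf]=0$ for every affine $f$. Jensen's inequality gives $V_{\rm lin}(1)=\log2$.

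In contrast, the majority vote of the $r$ products $z_2z_3$ has error tending to zero under $\mathbb P$ as $r\to\infty$. A shift in the ball increases this error by at most $1/r$. Using large multiples of the vote as scores shows that $V_{\rm all}(1)\to0$. ∎

### A.6 Proof of Theorem 6

For a feasible pair, $\phi(yf(u'))\le\psi_{f,\lambda}(u,y)+\lambda d(u,u')$ for all $u,u'$. Thus $G_{\mathbb P'}(f,\lambda)$ bounds the robust risk of $f$ around any center $\mathbb P'$. When $\lambda=\operatorname{Lip}(f)$, the pair is feasible and $\psi_{f,\lambda}=\phi(yf)$. By (3), $\inf G_{\mathbb P}\le V_{\rm all}(K\epsilon)$.

By Chernoff's bound, both empirical class probabilities are at least $\pi_{\min}/2$, except with probability $2e^{-N\pi_{\min}/8}$. On this event, suppose that $G_{\mathbb P'}(f,\lambda)\le1$ for some $\mathbb P'\in\{\mathbb P,\widehat{\mathbb P}_N\}$. Then $\lambda\Delta\le\Delta/\epsilon\le B$. Moreover, mass $1/B$ of either label can be moved to any point of $\mathcal U_0$ within the budget. Hence $\max_{\mathcal U_0}|f|\le B$.

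Let $\mathcal K$ be the set of feasible pairs that satisfy these two bounds. Since $(0,0)$ has objective value $\log2<1$, the set $\mathcal K$ contains every empirical minimizer and every sufficiently near-optimal population pair.

On $\mathcal K$, the function $\psi_{f,\lambda}$ takes values in $[0,2B]$. It is 1-Lipschitz in $(f,\lambda)$ for the norm $\max_{\mathcal U_0}|f|+\Delta|\lambda|$, where we identify scores that agree on $\mathcal U_0$. The set $\mathcal K$ lies in a ball of radius $2B$ in dimension at most $n+c+2$. It therefore has a $(B/N)$-net of size at most $(5N)^{n+c+2}$.

Put $L=(n+c+2)\log(5N)+\log(2/\zeta)$. Hoeffding's inequality and a union bound give, with probability at least $1-\zeta$,
$$\sup_{\mathcal K}\big|G_{\mathbb P}-G_{\widehat{\mathbb P}_N}\big|\le2B\sqrt{\frac L{2N}}+\frac{2B}N\le\frac72B\sqrt{\frac LN}.$$
Consequently,
$$F_\epsilon(\hat f)\le G_{\mathbb P}(\hat f,\hat\lambda)\le\inf G_{\mathbb P}+7B\sqrt{L/N}\le V_{\rm all}(K\epsilon)+7B\sqrt{L/N}.\qquad∎$$
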